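\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CR}{\mathcal{CR}}

\title{On the Spare Capacity That Makes Every Work-Conserving Discipline Asymptotically Optimal for Flow Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find a sharp threshold for the asymptotic optimality of all work-conserving disciplines for mean flow time in the $M/G/m$ queue as $m\to\infty$. Let the number of machines exceed the offered load by $\sqrt{cm\ln m}$, and fix a job size distribution with finite variance. If $c>1/3$, the long-run mean waiting time vanishes under every work-conserving discipline. If $0<c<1/3$, the worst such discipline, allowing preemption and known job sizes, loses a factor $m^{(1-3c)/2+o(1)}$. When job sizes have moments only up to order $\alpha\in(1,2)$, the critical constant is $1/(2\alpha-1)$. With a larger constant, optimality extends to jobs made of boundedly many tasks with in-forest precedence. It fails for forks: with suitable fork jobs and a suitable fixed load below one, first come first serve loses an arbitrarily large factor for all large $m$.
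\end{abstract}

\section{Introduction}
Total completion time and total flow time are two basic objectives of scheduling theory. Given jobs with arrival times $r_j$ and completion times $C_j$, the first is $\sum_jC_j$ and the second is $\sum_j(C_j-r_j)$. They have the same optimal schedules, but they are very different to approximate. For preemptive scheduling on several machines, for instance, no online algorithm has a constant competitive ratio for flow time~\cite{LR}.

Li~\cite{Li} asked why so many unrelated disciplines perform well on stochastic inputs, and proposed work conservation as the common reason. He argued that in a stable system every work-conserving discipline is asymptotically optimal for total completion time. However, over $n$ jobs this objective is dominated by $\sum_jr_j=\Theta(n^2)$, which no scheduler controls. A discipline can be asymptotically optimal in this sense and still multiply the time that a job spends in the system by any constant. This leaves the question of \emph{when work conservation alone guarantees optimal flow time}.

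We answer it for large systems with Poisson arrivals. The natural guess is the square-root rule of Halfin and Whitt~\cite{HW}: once the number of spare machines is much larger than $\sqrt m$, an arriving job almost always finds one of them free. This guess is wrong. For job sizes with finite variance, Theorem~\ref{main} says the following.
\begin{quote}
\emph{To leading order, $\sqrt{\frac13m\ln m}$ spare machines are necessary and sufficient for all work-conserving disciplines, preemptive ones included, to have asymptotically optimal mean flow time.}
\end{quote}

\paragraph{Related Work}
Zheng, Shroff, Srikant and Sinha~\cite{ZSSS} proved that in a MapReduce model all work-conserving schedulers become optimal for flow time as the number of machines grows. Their conditions tie the running time of the system to the number of machines. We let time tend to infinity first, so a discipline may build on rare fluctuations for as long as it likes.

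The closest steady-state result is due to Gamarnik and Stolyar~\cite{GS}. With several classes of exponential jobs and order $\sqrt m$ spare machines, they showed that the queue is $O(\sqrt m)$ under all non-idling policies in a general Markovian family. Those policies see the class of a job but not its size. Hong and Wang~\cite{HoW} bound the workload under work-conserving policies for multiserver jobs with exponential durations. For general size distributions, the many-server bounds that we know concern particular disciplines. Goldberg and Li treat first come first serve (FCFS), with $2+\epsilon$ moments in~\cite{GL1} and with $1+\epsilon$ moments in the Halfin--Whitt regime in~\cite{GL2}. Shortest remaining processing time (SRPT) and a variant of it are analyzed in~\cite{GSH,Li2}, where optimality is shown as the load tends to one with $m$ fixed.

We borrow two ideas. One is the comparison with infinitely many machines, used for example in~\cite{GS}. The other is Graham's observation~\cite{Graham} that a job is delayed only while all machines are busy. The bunching of jobs behind Theorem~\ref{fork} is akin to the instability of Lu and Kumar~\cite{LK}, and to the synchronization that Ao et al.~\cite{Ao} found in memory-constrained serving with evictions.

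\subsection{Main contributions}
\paragraph{A sharp threshold for flow time.}
Let $\CR_m$ be the long-run ratio of the worst work-conserving flow time to the optimal flow time on $m$ machines (Definition~\ref{defcr}).

\begin{theorem}\label{main}
Under Assumptions~\ref{input} and~\ref{moment}, put $c_m=\Delta_m^2/(m\ln m)$ and $c^*=1/(2\alpha-1)$. The following hold almost surely.
\begin{itemize}
\item[(i)] If $\liminf c_m>c^*$, then $\CR_m\to1$. The long-run mean waiting time tends to zero uniformly over all work-conserving disciplines.
\item[(ii)] If $c_m\to c\in[0,c^*)$, then
\begin{equation}\label{exponent}
\limsup_{m\to\infty}\frac{\ln\CR_m}{\ln m}\ \ge\ \frac{1-(2\alpha-1)c}{2(\alpha-1)},
\end{equation}
with equality if $c>0$. The lower bound is achieved by online preemptive disciplines that know job sizes. If $\alpha=2$, or if $\Prob(S>x)=x^{-\alpha+o(1)}$, the same holds with $\liminf$ in place of $\limsup$.
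\end{itemize}
\end{theorem}

\begin{assumption}\label{input}
Jobs arrive as a Poisson process of rate $\lambda=\lambda_m\to\infty$. Their sizes are i.i.d.\ copies of $S>0$, independent of the arrival times. The law of $S$ does not depend on $m$, and $\E S=1$. The spare capacity $\Delta=\Delta_m=m-\lambda_m$ is at least $1$.
\end{assumption}

\begin{assumption}\label{moment}
The index $\alpha=\sup\{a\le2:\E S^a<\infty\}$ is larger than $1$.
\end{assumption}

Part (i) covers preemptive and non-preemptive disciplines, including those that know the future, and it allows infinite variance. Table~\ref{tab} gives the finite variance case.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Spare capacity & Best discipline & Worst discipline\\ \hline
$\Delta\to\infty$, $\Delta=o(\sqrt{m\ln m})$ & $1+o(1)$ & at least $m^{1/2-o(1)}$\\ \hline
$\Delta\sim\sqrt{cm\ln m}$, $0<c<1/3$ & $1+o(1)$ & $m^{(1-3c)/2+o(1)}$\\ \hline
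$\Delta\sim\sqrt{cm\ln m}$, $c>1/3$ & $1+o(1)$ & $1+o(1)$\\ \hline
\end{tabular}
\caption{Mean flow time of work-conserving disciplines, preemption allowed, when $\E S^2<\infty$.}\label{tab}
\end{table}

Informally, the constant $1/3$ arises as follows. All machines are busy for a fraction $\theta\approx m^{-c/2}$ of the time. A discipline can save up postponed work, but only in jobs whose late finish falls in these busy times. About $m\theta$ such jobs can each be $\theta$ late, so it can save $m\theta^2$ units. This keeps all machines busy for a time of about $\sqrt m\,\theta^2$, during which the discipline can avoid completing any job. A fraction $\theta$ of the jobs meet such a period, so the mean wait is about $\sqrt m\,\theta^3$.

\paragraph{Jobs with precedence constraints.}
Theorem~\ref{forest} extends part (i) to jobs of at most $k$ tasks in which each task has at most one immediate successor, provided $\Delta\ge k\sqrt{m\ln m}$. Theorem~\ref{fork} shows that the restriction on successors cannot be dropped, even for FCFS and with a constant fraction of the capacity spare.

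Section~\ref{secmodel} sets up the model. Section~\ref{secbounds} proves matching bounds on the worst flow time, and Section~\ref{secopt} derives Theorem~\ref{main} from them. Precedence constraints are treated in Section~\ref{secgen}, and Section~\ref{secconc} concludes.

\section{Model and Definitions}\label{secmodel}
There are $m$ identical machines of unit speed, empty at time $0$. Job $j$ has arrival time $r_j$, size $p_j$ and flow time $f_j=C_j-r_j$. It is \emph{alive} during $[r_j,C_j)$, and its \emph{waiting time} is $f_j-p_j$. A schedule $\pi$ serves each alive job at a rate in $[0,1]$, with total rate at most $m$. We write $n_\pi(t)$ for the number of alive jobs.

\begin{definition}[Work-conserving discipline]
A schedule is work-conserving if its total rate at every time $t$ is $\min\{m,n_\pi(t)\}$. The class of these schedules is denoted by $\Pi_{\mathcal W}$.
\end{definition}

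\begin{definition}[Long-run competitive ratio]\label{defcr}
On the instance formed by the first $n$ jobs, let $F_\pi(n)$ be the total flow time of $\pi$, and let $F^*(n)$ be its infimum over all schedules. Then
\[
\CR_m=\limsup_{n\to\infty}\ \sup_{\pi\in\Pi_{\mathcal W}}\frac{F_\pi(n)}{F^*(n)}.
\]
\end{definition}

We extend the Poisson input to negative times by fictitious jobs, which are never scheduled. Functionals of the extended input are then stationary and ergodic. We write $|I|$ for Lebesgue measure. Constants in $O(\cdot)$ may depend on the law of $S$ and on the fixed parameters, but not on $m$.

\subsection{Remark on the assumptions}
Assumption~\ref{moment} is necessary. Under FCFS, a job arriving at time $t$ waits more than $y$ if $m$ earlier jobs have $r_j+p_j>t+y$. In the extended input the number of such jobs is Poisson with mean $\lambda\E(S-y)^+$. A finite mean wait therefore forces $\int_0^\infty(\E(S-y)^+)^m\,dy<\infty$. This gives $\E(S-y)^+=O(y^{-1/m})$, and hence $\alpha>1$. See~\cite{SW} for finer moment conditions.

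We do not assume a bound on the ratio $B$ of the largest to the smallest size, and such a bound would not help. Theorem~\ref{main}(ii) applies to $S\equiv1$, so the competitive ratio $2B$ stated in~\cite{Li} does not hold for preemptive disciplines. (A partly processed job can have less remaining work than the smallest size.) We use no result of~\cite{Li}.

\section{Tight bounds on the worst flow time}\label{secbounds}
Throughout this section $c$ and $\gamma$ are positive constants, $m$ is large, and
\[
\delta=\sqrt{cm\ln m},\qquad\theta=m^{-\gamma}.
\]

\subsection{Upper bound}
\begin{proposition}\label{upper}
Let $a\in(1,2]$ satisfy $\E S^a<\infty$, let $\gamma<c/2$, and let $\Delta\ge\delta$. There is $\epsilon>0$ such that, almost surely,
\[
\limsup_{n\to\infty}\sup_{\pi\in\Pi_{\mathcal W}}\frac1n\sum_{j\le n}(f_j-p_j)
\le O\Big(m^{\frac{1-2(2a-1)\gamma}{2(a-1)}}\Big)+O(m^{-\epsilon})+\frac2\lambda .
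\]
\end{proposition}

Fix $n$ and $\pi\in\Pi_{\mathcal W}$. Let $A=\{t:n_\pi(t)\ge m\}\subset[0,\infty)$ be the set of \emph{saturated} times. Outside $A$, every alive job runs at rate one. For $t\in A$, let $b(t)=t-\sup\{s\le t:s\notin A\}$ be the age of the current saturated period. We will bound $b(t)$ by a function of the input alone.

For a time $u$, consider the \emph{accelerated} schedule that follows $\pi$ until $u$ and has infinitely many machines afterwards. Let $n^u(s)$ be its number of alive jobs at time $s\ge u$.

\begin{lemma}\label{accel}
For all $u\le t$, we have $\int_{A\cap[u,t]}(m-n^u(s))\,ds\le0$.
\end{lemma}
\begin{proof}
Each job is at least as far advanced in the accelerated schedule as in $\pi$. Hence $n^u\le n_\pi$ and $\int_u^t\min\{m,n_\pi\}\le\int_u^tn^u$. Outside $A$ we have $\min\{m,n_\pi\}=n_\pi\ge n^u$. Removing these times from both integrals gives the claim.
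\end{proof}

We apply this from a time $u$ around which $A$ is sparse at every scale. Put $\kappa=7\theta\le1/2$.

\begin{lemma}\label{quiet}
Suppose $x>0$ and $|A\cap[t-y,t]|\le\theta y$ for all $y\ge x$. Then there is $u\in[t-2x,t-x]$ such that $|A\cap I|\le\kappa|I|$ for every interval $I\subset(-\infty,t]$ containing $u$.
\end{lemma}
\begin{proof}
Let $I$ contain a point of $[t-2x,t-x]$. If $|I|\ge x$, then $|A\cap I|\le\theta(2x+|I|)\le3\theta|I|$. If $|I|<x$, then $I\subset[t-3x,t]$, where $A$ has measure at most $3\theta x$. By the Hardy--Littlewood maximal inequality, which holds on the line with constant $2$, the subintervals of $[t-3x,t]$ in which $A$ has density above $\kappa$ cover measure at most $6\theta x/\kappa<x$. Choose $u\in[t-2x,t-x]$ outside them.
\end{proof}

For $y\in[0,\infty]$, let $N_y(s)$ count the jobs of the extended input whose age $s-r_j$ lies in
\[
[0,p_j)\ \cup\ \big[y,\ p_j/(1-\kappa)\big).
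\]
This is a Poisson variable, and
\begin{equation}\label{mean}
\E N_y(s)\le\lambda+g(y),\qquad\text{where}\quad g(y)=2\kappa m\,\E\big[S\one\{2S>y\}\big].
\end{equation}
Define the stationary processes
\begin{gather*}
Z(s)=\sup_y\big(N_y(s)-\E N_y(s)\big),\qquad \Gamma(s)=\big(Z(s)-\delta+\sqrt m\big)^+,\\
X(t)=\sup\Big\{x\ge0:\int_{t-2x}^t\Gamma(s)\,ds\ge\tfrac12\sqrt m\,\theta x\Big\}.
\end{gather*}
None of them depends on $\pi$ or $n$.

\begin{lemma}\label{age}
Let $T=(784\,\theta\sqrt m\,\E S^a)^{1/(a-1)}$. For every $t\in A$, we have $b(t)\le\theta\,(T+X(t))$.
\end{lemma}
\begin{proof}
Let $x$ be the largest $y\ge0$ with $|A\cap[t-y,t]|\ge\theta y$. It exists because $A\subset[0,\infty)$. The value $y=b(t)/\theta$ qualifies, so $b(t)\le\theta x$. It therefore suffices to show that $x>T$ implies $x\le X(t)$.

Take $u$ from Lemma~\ref{quiet}. A job alive at time $u$ has received at least $(1-\kappa)(u-r_j)$ units of service. If it is still alive at time $s$ in the accelerated schedule, then $p_j>(1-\kappa)(s-r_j)$, and its age is at least $s-u$. A job that arrives after $u$ is alive in that schedule only while its age is less than $p_j$. Hence $n^u(s)\le N_{s-u}(s)$. By~\eqref{mean} and $\Delta\ge\delta$,
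\begin{equation}\label{slack}
m-n^u(s)\ge\Delta-Z(s)-g(s-u)\ge\sqrt m-\Gamma(s)-g(s-u).
\end{equation}

The function $g$ is non-increasing, and $|A\cap[u,u+y]|\le\kappa y$ for $y\le t-u\le2x$. Therefore
\[
\int_{A\cap[u,t]}g(s-u)\,ds\le\kappa\int_0^{2x}g(y)\,dy=4\kappa^2m\,\E[S\min\{S,x\}]\le392\,\theta^2m\,x^{2-a}\,\E S^a .
\]
Integrate~\eqref{slack} over $A\cap[u,t]$, which has measure at least $\theta x$, and apply Lemma~\ref{accel}:
\[
\sqrt m\,\theta x\le\int_{t-2x}^t\Gamma(s)\,ds+392\,\theta^2m\,x^{2-a}\,\E S^a .
\]
For $x>T$ the last term is at most half of the left side. Thus $x\le X(t)$.
\end{proof}

\begin{lemma}\label{tail}
Let $\eta=(c/2-\gamma)/3$. Then $\E\Gamma(0)\le\sqrt m\,\theta m^{-2\eta}$ and $\theta\,\E X(0)=O(m^{-\eta/2})$.
\end{lemma}
\begin{proof}
See Appendix~\ref{apptail}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{upper}]
Since $n^0\le N_\infty$, we have $m-n^0\ge\sqrt m-\Gamma$. Lemma~\ref{accel} with $u=0$ gives $\sqrt m\,|A\cap[0,t]|\le\int_0^t\Gamma$. By Lemma~\ref{tail} and the ergodic theorem, for all large $n$ and all $\pi$,
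\[
|A\cap[0,2r_n]|\le2\theta r_n .
\]
In particular, some time in $[r_n,2r_n]$ is not saturated. No job arrives after $r_n$, so $A\subset[0,2r_n]$.

Let $\Xi(t)=\sup_{y\ge0}(\#\{j:t-y\le r_j\le t\}-2\lambda y)$. The exponential martingale of the Poisson process gives $\Prob(\Xi(t)\ge v)\le e^{-v}$, so $\E\Xi(t)\le1$. Fewer than $m$ jobs are alive just before a saturated period begins. Hence $n_\pi(t)-m\le2\lambda b(t)+\Xi(t)$ on $A$. By Lemma~\ref{age},
\[
\sum_{j\le n}(f_j-p_j)=\int_A(n_\pi-m)\le2\lambda\theta T\,|A|+\int_0^{2r_n}\big(2\lambda\theta X(t)+\Xi(t)\big)\,dt .
\]
Divide by $n\sim\lambda r_n$ and apply the ergodic theorem. The upper limit is at most $4\theta^2T+4\theta\,\E X(0)+2/\lambda$. Lemma~\ref{tail} and the definition of $T$ complete the proof.
\end{proof}

\subsection{Lower bound}
\begin{proposition}\label{lower}
Let $\gamma>c/2$ and $\Delta<\delta$. For large $m$ there is an online work-conserving discipline $\pi$ for which, almost surely, $\liminf_nF_\pi(n)/n$ is at least
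\begin{itemize}
\item[(a)] $m^{1/2-3\gamma-o(1)}$, if $\gamma<1/6$;
\item[(b)] $10^{-4}m^{\zeta-2\gamma}$, if $\zeta>2\gamma$ is a constant and $m^{1/2+\zeta-\gamma}\,\Prob(S\ge3m^\zeta)\ge800\ln m$.
\end{itemize}
\end{proposition}

The rest of this section proves Proposition~\ref{lower}.

\paragraph{Active and passive jobs.}
Let $\sigma=(m-\delta)/\lambda$, so that $\sigma<1$ and $\sigma\to1$. Give job $j$ the \emph{due date} $e_j=r_j+\sigma p_j$. By time $e_j$ the discipline may grant it an \emph{extension} $d_j\ge0$, which is zero by default. The extension may not exceed the service \emph{withheld} from the job so far, that is, its age minus the service it has received.

The job is \emph{active} during $[r_j,e_j+d_j)$ and \emph{passive} from then until it completes. During $[e_j,e_j+d_j)$ we also call it \emph{overdue}. It receives at most $\sigma p_j<p_j$ units of service while active, so an active job never completes.

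Let $N(t)$ be the number of active jobs. If $N(t)\le m$, they all run at rate one, and the other machines serve passive jobs in order of arrival. If $N(t)>m$, passive jobs are not served, and the \emph{shortfall} $N(t)-m$ is withheld from active jobs, by default in equal shares. This rule is work-conserving, and no job completes inside an interval on which $N\ge m$. Our aim is to create long intervals of this kind.

Write $N^\circ(t)=\#\{j:r_j\le t<e_j\}$, so that $N(t)$ is $N^\circ(t)$ plus the number of overdue jobs. Only finitely many fictitious jobs have positive due dates. In a long-run argument we may therefore take $N^\circ$ to be stationary, with Poisson marginals of mean $m-\delta$.

\paragraph{Parameters.}
In case (a), let $\tau$ be a constant with $\Prob(S\ge3\tau)>0$. In case (b), let $\tau=m^\zeta$. Call a job \emph{long} if $\sigma p_j\ge2\tau$. The due dates of long jobs form a Poisson process of some rate $\nu\ge\frac m2\Prob(S\ge3\tau)$. Put
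\[
D=\sqrt m\ln m,\qquad w=\theta\tau,\qquad
\Lambda=\begin{cases}\nu w^2/100&\text{in case (a),}\\4wD&\text{in case (b),}\end{cases}
\qquad L=\frac\Lambda D,\qquad M=\Big\lceil\frac Lw\Big\rceil .
\]
In both cases $\nu w\ge400D$, so $4wD\le\Lambda\le\nu w^2/100$ and $M\ge4$. Also $L\to\infty$.

Time is divided into \emph{cycles} of $3M$ periods of length $\tau$. A cycle has length at most $6L/\theta$. We describe one cycle, whose periods are $I_k=[k\tau,(k+1)\tau)$ for $0\le k<3M$. Call it \emph{good} if the following hold.
\begin{itemize}
\item[(G1)] $|N^\circ(t)-m|\le D$ throughout the cycle.
\item[(G2)] Every subinterval of length $y\ge D/\nu$ contains between $\nu y/2$ and $2\nu y$ due dates of long jobs. Every subinterval of length $y\ge1$ contains at least $\lambda y/2$ arrivals.
\item[(G3)] $\int_0^{M\tau}(N^\circ-m)^+\ge5MwD$.
\end{itemize}

\begin{lemma}\label{good}
A cycle is good with probability $1-o(1)$.
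\end{lemma}
\begin{proof}
See Appendix~\ref{appgood}.
\end{proof}

The instructions below have two phases. The discipline returns to its defaults for the rest of the cycle when they are finished. It also does so if an instruction cannot be carried out, if an extension would exceed $w/50$, or if the first phase is not over after $M$ periods. No job is then overdue at the start of a cycle. We check along the way that a good cycle is never cut short.

\paragraph{Saving postponed work.}
Set $V_0=0$. As long as $V_k<\Lambda$, proceed in period $I_k$ as follows. Let the \emph{cohort} $K_{k+1}$ consist of the long jobs due in the first $w$ time units of $I_{k+1}$. They all arrive before $I_k$, so they are known and active throughout $I_k$. Withhold the entire shortfall from them in equal shares. At the end of the period, set
\[
V_{k+1}=\min\Big\{\Lambda,\ \int_{I_k}(N-m)^+\Big\},
\]
and give each of them the extension $V_{k+1}/|K_{k+1}|$, where $|K_{k+1}|$ is the number of jobs in the cohort.

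In a good cycle each cohort has between $\nu w/2$ and $2\nu w$ members, so extensions are at most $w/50$. By (G2), at most $\nu w/25$ jobs are overdue at any time. The shortfall is thus at most $D+\nu w/25\le\nu w/2$, and the cohort can absorb it.

The overdue intervals of $K_k$ have total length $V_k$ and lie in $J_k=[k\tau,k\tau+2w)$. By (G1),
\[
\int_{I_k}(N-m)^+\ge\int_{J_k}(N-m)+\int_{I_k\setminus J_k}(N^\circ-m)^+\ge V_k-4wD+\int_{I_k}(N^\circ-m)^+ .
\]
If $V_1,\dots,V_M$ were all less than $\Lambda$, summing this and using (G3) would give $V_M\ge MwD\ge\Lambda$. Hence there is a first index $k_0\le M$ with $V_{k_0}=\Lambda$.

\paragraph{Spending it.}
We claim that a good cycle contains an interval of length $L/8$ on which $N\ge m$. By (G1) and (G2), we have $N(t)\ge m$ whenever all long jobs due in $(t-2D/\nu,t]$ have extensions of at least $2D/\nu$.

In case (b) no further instructions are needed. The members of $K_{k_0}$ have extensions of at least $\Lambda/(2\nu w)=2D/\nu$, and $2D/\nu\le w/2$. So $N\ge m$ on $[k_0\tau+w/2,\,k_0\tau+w)$, which has length $w/2=L/8$.

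In case (a) put $M'=\lfloor L/(4\tau)\rfloor\le M$. For $k_0\le k<k_0+M'$, let $K_{k+1}$ consist of \emph{all} long jobs due in $I_{k+1}$. They too arrive before $I_k$, and we withhold the shortfall of $I_k$ from them in equal shares. Let $s_k$ be the total overdue time of $K_k$ that falls in $I_{k+1}$, so that $s_{k_0-1}=s_{k_0}=0$. By (G1),
\[
\int_{I_k}(N-m)^+\ \ge\ V_k-s_k+s_{k-1}-\tau D\ =:\ V_{k+1}.
\]
We may therefore give each member of $K_{k+1}$ the extension $V_{k+1}/|K_{k+1}|$. Telescoping gives
\[
V_{k+1}=\Lambda-s_k-(k+1-k_0)\tau D\le\Lambda .
\]
Inductively, extensions remain at most $w/50$, and the shortfall can be absorbed as before. Moreover $s_k\le(\nu w/25)(w/50)\le\Lambda/4$ and $M'\tau D\le\Lambda/4$, so $V_{k+1}\ge\Lambda/2$. These extensions are therefore at least $\Lambda/(4\nu\tau)\ge2D/\nu$. It follows that $N\ge m$ throughout the periods $k_0+2,\dots,k_0+M'$, whose total length is at least $L/8$. This proves the claim.

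\paragraph{The resulting flow time.}
By (G2), at least $\lambda L/32$ jobs arrive in the first half of the interval just found. They are all alive throughout its second half. A good cycle thus contributes at least $\lambda L^2/512$ to $\int n_\pi$. By Lemma~\ref{good} and the ergodic theorem, at least half of the cycles are good in the long run. Since the discipline is online, $F_\pi(n)\ge\int_0^{r_n}n_\pi$, and so
\[
\liminf_{n\to\infty}F_\pi(n)/n\ge10^{-4}\,\theta L .
\]
Finally, $\theta L=m^{1/2-3\gamma-o(1)}$ in case (a), and $\theta L=4m^{\zeta-2\gamma}$ in case (b). \hfill$\Box$

\section{Optimality in stochastic flow time minimization}\label{secopt}
\subsection{Bounds on the optimal flow time}
We use the classical insensitivity of processor sharing.

\begin{fact}[\cite{Cohen,Zachary}]
Suppose each of the $i$ alive jobs is served at rate $\min\{1,m/i\}$. For any size distribution with mean one and any Poisson rate $\lambda<m$, the stationary number of jobs has the same law as in the $M/M/m$ queue.
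\end{fact}

By Little's law and Erlang's delay formula, this discipline has mean flow time at most $1+1/\Delta$. It regenerates whenever it empties, so its sample averages converge. Its restriction to the first $n$ jobs is a feasible schedule. Since also $F^*(n)\ge\sum_{j\le n}p_j$, almost surely
\begin{equation}\label{opt}
1\le\liminf_{n\to\infty}\frac{F^*(n)}n\le\limsup_{n\to\infty}\frac{F^*(n)}n\le1+\frac1\Delta\le2 .
\end{equation}

\subsection{Putting things together}
\begin{proof}[Proof of Theorem~\ref{main}]
For (i), choose $a\in(1,\alpha)$, $c$ and $\gamma$ with $1/(2a-1)<2\gamma<c<\liminf c_m$. All three terms in Proposition~\ref{upper} tend to zero, and $F^*(n)\ge\sum_{j\le n}p_j$ gives $\CR_m\to1$.

For the upper bound in (ii) when $c>0$, apply Proposition~\ref{upper} with a constant slightly below $c$. Then let $a\uparrow\alpha$ and $\gamma\uparrow c/2$.

For the lower bound, apply Proposition~\ref{lower} with a constant slightly above $c$, together with~\eqref{opt}. If $\alpha=2$, case (a) with $\gamma\downarrow c/2$ gives the exponent $(1-3c)/2$ along all $m$. If $\alpha<2$, choose $a>\alpha$, $\gamma>c/2$ and $\zeta$ with
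\[
2\gamma<\zeta<\frac{1/2-\gamma}{a-1}.
\]
This is possible because $c<c^*$. By the definition of $\alpha$, we have $\Prob(S\ge x)\ge x^{-a}$ for arbitrarily large $x$. For each such $x$, take $m$ with $3m^\zeta\le x<3(m+1)^\zeta$. Then $\Prob(S\ge3m^\zeta)=\Omega(m^{-a\zeta})$, so the condition of case (b) holds for infinitely many $m$. It holds for all large $m$ if $\Prob(S>x)=x^{-\alpha+o(1)}$. As $a\downarrow\alpha$, $\gamma\downarrow c/2$ and $\zeta$ tends to its upper limit, the exponent $\zeta-2\gamma$ tends to the right side of~\eqref{exponent}.
\end{proof}

\section{Further Generalizations}\label{secgen}
Now let each job consist of tasks with precedence constraints. A task is \emph{available} if its job has arrived, its predecessors are complete, and it is not complete itself. Each available task is served at a rate in $[0,1]$. In this section $n_\pi(t)$ counts available tasks, and work conservation again means a total rate of $\min\{m,n_\pi(t)\}$.

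\paragraph{In-forest precedence.}
A job is an \emph{in-forest} if each of its tasks has at most one immediate successor. Chains, batches of independent tasks and aggregation trees are examples.

\begin{theorem}\label{forest}
Let the jobs be i.i.d.\ in-forests with at most $k$ tasks, where $k$ is fixed. Let Assumptions~\ref{input} and~\ref{moment} hold with $S$ the total work of a job. If $\Delta_m\ge k\sqrt{m\ln m}$, then $\CR_m\to1$ almost surely.
\end{theorem}
\begin{proof}
Completing a task releases at most one new task. So the number of available tasks of a job can only decrease as the job advances, and Lemma~\ref{accel} holds with the same proof.

Let $h_j(v)$ be the number of available tasks of job $j$ at age $v$ on infinitely many machines. It is non-increasing, so $h_j(v)=\sum_{i\le k}\one\{v<p_j^{(i)}\}$ for some $p_j^{(i)}\ge0$ with $\sum_ip_j^{(i)}=p_j$. Choose $a\in(1,\alpha)$, $c=1$ and $1/(2a-1)<2\gamma<1$. Define $N_y^{(i)},Z^{(i)},\Gamma^{(i)},X^{(i)}$ as before, using the sizes $p_j^{(i)}$. Lemma~\ref{tail} holds for each $i$, because its proof uses only that these sizes are at most $p_j$.

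Suppose that all available tasks of job $j$ have run at rate one for a total time of at least $v$. By induction along the precedence order, the job has completed every task that it would complete by age $v$ on infinitely many machines. It therefore has at most $h_j(v)$ available tasks. In the proof of Lemma~\ref{age} this gives $n^u(s)\le\sum_iN^{(i)}_{s-u}(s)$, and the mean of this sum is at most $\lambda+g(s-u)$. With $\bar\Gamma=\frac1k\sum_i\Gamma^{(i)}$ and $\Delta\ge k\delta$, inequality~\eqref{slack} becomes
\[
\frac{m-n^u(s)}k\ge\sqrt m-\bar\Gamma(s)-g(s-u).
\]
Hence Lemma~\ref{age} holds with $\sum_iX^{(i)}$ in place of $X$. Each arrival adds at most $k$ available tasks. The proof of Proposition~\ref{upper} now shows that $\limsup_n\sup_\pi\frac1n\int(n_\pi-m)^+\to0$ as $m\to\infty$.

Let $\ell_j\ge p_j/k$ be the length of a critical path of job $j$. Trace back from its last task to complete, each time moving to the predecessor whose completion made the current task available. This shows that $f_j$ is at most $\ell_j$ plus the service withheld from the available tasks of $j$. Thus $F_\pi(n)\le\sum_{j\le n}\ell_j+\int(n_\pi-m)^+$, while $F^*(n)\ge\sum_{j\le n}\ell_j$.
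\end{proof}

\paragraph{Forks.}
A \emph{$k$-fork} has a \emph{root} task of length $1$ followed by $k$ parallel \emph{leaves} of length $1/10$. Its total work is $v=1+k/10$; here we do not normalize the work to one. Under FCFS, tasks are not preempted, and a free machine starts a waiting task of the earliest job that has one.

\begin{theorem}\label{fork}
For every $R$ there are an integer $k$ and a load $\rho<1$ with the following property. If $k$-forks arrive as a Poisson process of rate $\lambda=\rho m/v$, then for all sufficiently large $m$, almost surely,
\[
\liminf_{n\to\infty}\frac{F_{\mathrm{FCFS}}(n)}{F^*(n)}\ge R .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{appfork}.
\end{proof}

The reason is that a burst of leaves blocks all new roots. These roots then start together and release the next burst. The system enters this pattern only through an exponentially rare event, but leaving it is rarer still.

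\section{Conclusion}\label{secconc}
In the $M/G/m$ queue with moment index $\alpha>1$, the threshold for the flow time optimality of all work-conserving disciplines is $\sqrt{m\ln m/(2\alpha-1)}$ spare machines. Below it, at spare capacity of the same order, we found the exact exponent of the loss. Optimality persists for in-forest jobs of bounded size with a larger constant, and can fail for forks at a fixed load. We have not decided the critical case $c_m\to c^*$. Our lower bound for single-task jobs uses preemption and known sizes, so narrower classes of disciplines may have smaller thresholds.

\appendix

\section{Proof of Lemma~\ref{tail}}\label{apptail}
For a set $\mathcal C$ of sizes, define $Z^{\mathcal C}$ in the same way as $Z$, counting only jobs with size in $\mathcal C$. The regions counted by $N_y$ are nested. The largest has mean $\mu^{\mathcal C}=\lambda\E[S\one\{S\in\mathcal C\}]/(1-\kappa)$. Doob's inequality therefore gives
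\begin{equation}\label{doob}
\Prob\big(Z^{\mathcal C}(s)\ge x\big)\le\exp\big(-\xi x+\mu^{\mathcal C}(e^\xi-1-\xi)\big)\qquad(\xi>0).
\end{equation}
Take $\xi=\delta/m$ and use $\mu^{\mathcal C}\le(1+o(1))m$. Uniformly in $\mathcal C$ and $x\ge0$, the probability that $Z^{\mathcal C}(s)\ge\delta-2\sqrt m+x\sqrt m$ is at most $m^{-c/2+o(1)}e^{-x}$. Since $m^{-c/2}=\theta m^{-3\eta}$, for large $m$ we get
\begin{equation}\label{mom}
\E\bigg[\bigg(\frac{(Z^{\mathcal C}(s)-\delta+2\sqrt m)^+}{\sqrt m}\bigg)^{q}\bigg]\le\theta m^{-2\eta}\qquad(q=1,2,4).
\end{equation}
This proves the bound on $\E\Gamma(0)$.

For $v\in\{2^i:i\in\mathbb Z\}$, let $P_v$ be the probability that $\int_{-4v/\theta}^0\Gamma\ge\sqrt m\,v/2$. This event occurs if some $x$ with $v<\theta x\le2v$ satisfies the inequality defining $X(0)$. Hence
\[
\theta\,\E X(0)\le\sum_v2vP_v .
\]
Markov's inequality gives $P_v\le8m^{-2\eta}$, so the terms with $v\le m^\eta$ contribute $O(m^{-\eta})$. It remains to show that $P_v=O(v^{-3/2})$ uniformly for $v>m^\eta$.

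Put $z=v^{1/4}$. Let $Z'$ and $Z''$ correspond to the sizes at most $z$ and above $z$. Then $\Gamma\le\Gamma'+\Gamma''$, where
\[
\Gamma'=(Z'-\delta+2\sqrt m)^+,\qquad\Gamma''=(Z''-\sqrt m)^+ .
\]

\paragraph{Small jobs.}
The value $\Gamma'(s)$ depends only on the jobs arriving in $[s-2z,s]$. Cover $[-4v/\theta,0]$ by $k\le3v/(\theta z)$ consecutive blocks of length $2z$, and let $B_i$ be the integral of $\Gamma'/\sqrt m$ over block $i$. The $B_i$ with even index are independent, and so are those with odd index. By~\eqref{mom} and Jensen's inequality, $\E B_i^q\le(2z)^q\theta m^{-2\eta}$. Thus $\sum_iB_i$ has mean at most $6vm^{-2\eta}$, and its fourth central moment is
\[
O\big(kz^4\theta+(kz^2\theta)^2\big)=O(vz^3+v^2z^2)=O(v^{5/2}).
\]
Consequently $\Prob(\sum_iB_i\ge v/4)=O(v^{-3/2})$.

\paragraph{Large jobs.}
Here $\mu^{\mathcal C}\le2mz^{1-a}\E S^a$. Use~\eqref{doob} with $\xi=K\ln v/\sqrt m$, where $K=2+\gamma/\eta$. For large $m$ and all $v>m^\eta$,
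\[
\mu^{\mathcal C}(e^\xi-1-\xi)\le K^2\,\E S^a\,(\ln v)^2\,v^{-(a-1)/4+K/\sqrt m}\le1 .
\]
Hence $\E\Gamma''(0)\le e\,\xi^{-1}e^{-\xi\sqrt m}\le e\sqrt m\,v^{-K}$. Since $1/\theta\le v^{\gamma/\eta}$, Markov's inequality gives
\[
\Prob\Big(\int_{-4v/\theta}^0\Gamma''\ge\sqrt m\,v/4\Big)\le16e\,v^{-K}/\theta\le16e\,v^{-2}.
\]
Together the two estimates give $P_v=O(v^{-3/2})$. \hfill$\Box$

\section{Proof of Lemma~\ref{good}}\label{appgood}
The length of a cycle is at most polynomial in $m$, and $\delta=o(D)$. For (G1), use a grid of mesh $1/m$. By the Chernoff bound, except with probability $e^{-\Omega(\ln^2m)}$ per grid point, $|N^\circ-m|\le D/2$ at that point, and the next cell contains at most $\sqrt m$ arrivals and due dates. A union bound gives (G1). For (G2), use grids of mesh $D/(100\nu)$ and $1/100$ respectively. With probability $1-o(1)$, every cell count is within ten percent of its mean, which implies (G2).

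For (G3), put $z=\sqrt L$ and write $N^\circ=N'+N''$, where $N'$ counts the jobs with $\sigma p_j\le z$. The two processes are independent. As $z\to\infty$, we have $\E N''=o(m)$ and $\E N'\sim m$. Within $[0,M\tau]$, let
\[
B'=\{t:N'(t)-\E N'\ge\delta+2\sqrt m\},\qquad B''=\{t:N''(t)-\E N''\le-\sqrt m\}.
\]
On $B'\setminus B''$ we have $N^\circ-m\ge\sqrt m$.

By Stirling's formula, $q=\Prob(t\in B')=m^{-c/2+o(1)}$. Since $\gamma>c/2$, the ratio $q/\theta$ is at least a positive power of $m$. Thus $\E|B'|=qM\tau\ge Mw\ge z^2$. The values of $N'$ at times more than $z$ apart are independent, so $\operatorname{var}|B'|\le2z\,\E|B'|$. Hence $|B'|/(qM\tau)\to1$ in probability.

Independence and Chebyshev's inequality give $\E|B'\cap B''|\le qM\tau\,\E N''/m=o(qM\tau)$. With probability $1-o(1)$, therefore,
\[
\int_0^{M\tau}(N^\circ-m)^+\ge\tfrac12\sqrt m\,qM\tau\ge5D\theta M\tau=5MwD .
\]
This is (G3). \hfill$\Box$

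\section{Proof of Theorem~\ref{fork}}\label{appfork}
Write $\ell=1/10$ and $K=\max\{10,20R\}$. A constant $H\ge2K$, depending only on $K$, is chosen below. Then fix $k$ and $\rho<1$ so that
\[
v\ge H+1,\qquad\rho':=\frac{\lambda k\ell}m=\rho\Big(1-\frac1v\Big)\ge1-\frac1{10H}.
\]
In particular $m\ge(H+1)\lambda$. Let $W(t)$ be the remaining work under FCFS.

\paragraph{The optimum.}
Set aside $m_1=\lfloor m/v\rfloor$ machines for roots, and $m_2=\lfloor\ell m/v\rfloor$ groups of $k$ machines for leaves. Let $\epsilon=\max\{1/m_1,\ell/m_2\}$, $s_1=r_1$ and $s_j=\max\{r_j,s_{j-1}+\epsilon\}$. Start the root of job $j$ at time $s_j$ on machine $j\bmod m_1$, and its leaves at time $s_j+1$ in group $j\bmod m_2$. This is feasible. The delays $s_j-r_j$ are the waiting times of an $M/D/1$ queue with service time $\epsilon\to0$ and load $\lambda\epsilon\to\rho$. Their mean tends to zero, so $\limsup_nF^*(n)/n\le2$ for large $m$.

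\paragraph{One round of FCFS.}
Roots start in order of arrival, so no root starts while a leaf is waiting. Call $t$ a \emph{gate} if every job whose root started before $t$ has started all its leaves by time $t$. After a gate, the running leaves end by $t+\ell$, and no new leaf appears before $t+1$.

Let $Y$ be the number of roots started in $[t,t+\ell]$, and let $I$ be the number of arrivals in $(t+\ell,t+1)$. Then $U=\min\{m,Y+I\}$ roots start in $[t,t+1)$. Suppose that $Y\ge K\lambda$, and let $t'=t+1+\ell+y$ be the first time from $t+1+\ell$ on at which no leaf is waiting.

Each machine starts at most $y/\ell+2$ leaves in $[t+1,t']$. The leaves of the first $Y$ jobs are available by $t+1+\ell$, so $kY\le m(y/\ell+2)$. This gives $y\ge K/2\ge5$. No root starts in $[t+1+\ell,t')$, so all roots started before $t'$ end before $t'$. Hence $t'$ is again a gate, and the same count applied to all $U$ jobs gives
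\begin{equation}\label{round}
\lambda y\ge\rho'U-\lambda/5 .
\end{equation}
During $[t+1+\ell,t')$ all machines work on jobs whose roots started in $[t,t+1+\ell)$. There are at most $2m$ such jobs, so $y\le2v$. Also $W(s)\ge m(t'-s)$ on this interval. The average of $W$ over the \emph{round} $[t+\ell,t'+\ell)$, whose length is at most $2y$, is therefore at least $my/4\ge Km/8$.

The time $t'$ is determined by the input up to $t+1+\ell$, and all roots arriving in $(t+1+\ell,t']$ wait until $t'$. So the value of $Y$ at the gate $t'$ satisfies $Y'\ge\min\{m,P\}$, where $P$ is conditionally Poisson with mean $\lambda y$.

\paragraph{Rounds persist.}
Let $q=\lceil\lambda/10\rceil$ and $\phi(x)=\prod_{i=1}^q(\min\{x,H\lambda\}+i)^{-1}$. A Poisson variable $P$ of mean $\mu$ satisfies $\E\prod_{i=1}^q(P+i)^{-1}\le\mu^{-q}$. Conditionally on the input up to $t+\ell$, therefore,
\[
\E\phi(Y')\le\phi(H\lambda)+\E(\lambda y)^{-q}.
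\]
Put $x=\min\{Y,H\lambda\}$, so that $U\ge x+\min\{I,\lambda\}$. By~\eqref{round}, for large $m$ we always have $\lambda y\ge x+q-\lambda/2$. If $I\ge0.6\lambda$, we have $\lambda y\ge x+q+\lambda/10$. Since $I$ is Poisson with mean $0.9\lambda$, the latter condition fails with probability at most $e^{-\lambda/20}$. Using $\phi(Y)\ge(x+q)^{-q}$, we obtain
\[
\frac{\E(\lambda y)^{-q}}{\phi(Y)}\le\Big(1+\frac1{10(H+1)}\Big)^{-q}+e^{-\lambda/20}\Big(1-\frac1{2K}\Big)^{-q}\le\frac12
\]
for large $m$.

Start from a gate with $Y_0\ge2K\lambda$. Let $Y_1,Y_2,\dots$ be the values at the successive gates, up to the first index $\vartheta$ with $Y_\vartheta<K\lambda$. Call these $\vartheta$ rounds a \emph{run}. Iterating the last two bounds gives
\[
\E\big[\phi(Y_i)\one\{\vartheta\ge i\}\big]\le2^{-i}\phi(2K\lambda)+2\phi(H\lambda).
\]
Consequently, for every $Q>0$,
\[
\Prob(\vartheta\le Q)\le\frac{\phi(2K\lambda)+2Q\,\phi(H\lambda)}{\phi(K\lambda)}\le\Big(\frac{K+1}{2K}\Big)^q+2Q\Big(\frac{K+1}H\Big)^q .
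\]
Take $Q=\frac18(H/(K+1))^{\lambda/10}$. For large $m$, a run lasts at least $Q$ time units with probability at least $1/2$.

\paragraph{Runs take over.}
Divide the time outside runs into consecutive \emph{slots} of length $K+2+\ell\le2K$, as follows. Call a slot \emph{light} if $W\le Km$ at its start. Suppose that a light slot has no arrival in its first $K+2$ time units, and at least $2K\lambda$ arrivals in its last $\ell$ time units. By Graham's argument the system empties within time $K+1+\ell$, so these arrivals follow a gate and give $Y_0\ge2K\lambda$. In this case the slot is followed by a run, after which slots resume. In every other case it is followed by another slot.

The arrival pattern just described has probability at least $e^{-C\lambda}$, where $C$ depends only on $K$. Choose $H$ so that $\frac1{10}\ln(H/(K+1))>C$. Given the past, each light slot is followed by a run of length at least $Q$ with probability at least $e^{-C\lambda}/2$. By the strong law for bounded martingale differences, the long-run fraction of time spent in light slots is at most $4Ke^{C\lambda}/Q$. This is less than $1/5$ for large $m$.

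The work decreases at rate at most $m$, so the average of $W$ over a slot that is not light is at least $Km/4$. Over a round it is at least $Km/8$. Slots and rounds have bounded length, so $\liminf_t\frac1t\int_0^tW\ge Km/10$. At least $W/v$ jobs are alive at any time, and $m/v\ge\lambda$. Hence $\liminf_nF_{\mathrm{FCFS}}(n)/n\ge K/10$, and the ratio to the optimum is at least $K/20\ge R$. \hfill$\Box$

\end{document}
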